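\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb R}
\begin{document}

\title{Bias-Corrected Empirical Likelihood in Metric Spaces:\\ Wilks's Phenomenon Characterizes Cheeger Differentiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We determine for which covariate distributions the bias of functional kernel regression can be corrected at the optimal bandwidth, when the regression function is only Lipschitz and the small ball probabilities are doubling. They are the distributions for which Rademacher's theorem holds in the sense of Cheeger. For all of them, one linear program built from distances restores Wilks's theorem at almost every point, without undersmoothing and without lengthening the interval. Conversely, if a correction exists for every kernel and every diverging pilot sample size, the distribution is of this type. In Hilbert space the converse holds for each fixed kernel and for arbitrary estimators using all the data: the bias can be estimated consistently if and only if the distribution is rectifiable. We also show that no estimator improves on the usual rate at almost every point for all Lipschitz functions.

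\noindent\textbf{Keywords:} Bias correction; Empirical likelihood; Functional data analysis; Lipschitz differentiability space; Rectifiability; Wilks's theorem.

\section{Introduction}
Kernel regression with a functional covariate needs very little structure. A semi-metric, a Lipschitz condition and some control of small ball probabilities give rates of convergence and asymptotic normality \citep{masry05,ferraty06}. Confidence intervals are harder, because at the optimal bandwidth the bias may be as large as the standard error.

The known remedies all have a cost. Undersmoothing loses the optimal rate. Allowing for the worst possible bias lengthens the interval \citep{ak20}. The bias formula of \cite{ferraty07} and the bootstrap of \cite{ferraty10} assume that a certain conditional mean is differentiable. Robust bias correction \citep{ccf18} and its empirical likelihood version \citep{fang25} use Euclidean coordinates and additional derivatives.

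\cite{lian09} proposed to avoid these costs. He subtracted a pilot fit from the responses inside the empirical likelihood of \cite{owen90}, and stated that the chi-squared limit then holds at the optimal bandwidth, in a general semi-metric space, under the Lipschitz condition alone. The proof treats the error of the correction as negligible. For scalar covariates, \cite{fang25} showed that this fails for the related residual adjustment of \cite{xue07} unless the pilot bandwidth is of larger order. That defect can be repaired by changing the pilot. The underlying question remains: under Lian's assumptions, does \emph{any} correction work?

We answer this question for independent observations, at almost every point. The answer depends on the design, that is, the law of the covariate. If Lipschitz functions are differentiable almost everywhere in the sense of \cite{cheeger99}, a correction exists, and the same one serves for every such design. It needs no coordinates, dimension or Lipschitz constant. We prove two converses. The first holds in every metric space and turns Wilks's phenomenon into a characterization of differentiability. The second holds in Hilbert space, which includes the derivative and principal component semi-metrics of common use, and rules out every estimator of the bias on a non-rectifiable design. A curve with one jump at a uniformly distributed time is already such a design.

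Several ideas come from analysis on metric spaces. Lemma \ref{lem:keith} adapts the dimension bound of \cite{keith04a}, and Lemma \ref{lem:sum} follows the construction of non-differentiable functions in \cite{bate15}. Versions of Lemma \ref{lem:span} are known from \cite{keith04b}, \cite{schioppa16} and \cite{cks16}. We prove the averaged forms that we need. The Hilbert space argument uses theorems of \cite{am16} and \cite{dr16}, and its bumps are related to those of \cite{ms19}. The rectifiability of embedded differentiability spaces is studied by \cite{ces26}, and we claim no priority for that geometric by-product. On the statistical side, our correction uses balancing weights \citep{zubizarreta15}, and our two-point bound is a constrained risk argument as in \cite{bl96}. The main new device is Lemma \ref{lem:game}, which turns that bound into failure on a set of positive measure, even for estimators that pool information from the whole space.

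Section 2 gives the correction and states the theorems. Section 3 contains examples and Section 4 discusses the scope of the results. Conditions and proofs are in the Appendix.

\section{Bias correction for nonparametric functional regression}
\subsection{The model and the likelihood ratio}
We observe i.i.d.\ pairs $(X_i,Y_i)$, $1\le i\le n$, with
\[Y_i=r(X_i)+\epsilon_i,\qquad E(\epsilon_i|X_i)=0.\]
The covariate has law $\nu$ on a metric space $(H,d)$, and $r$ is Lipschitz. A semi-metric is handled by identifying points at distance zero, and a H\"older exponent $\zeta<1$ by using the metric $d^\zeta$. Write $B(x,h)$ for the closed ball and $\phi_x(h)=\nu(B(x,h))$. ``Almost every $x$'' refers to $\nu$.

A \emph{kernel} is a Borel function such that, for some $c_K>0$,
\begin{equation}\label{eq:kernel}
c_K\,1\{d(x,y)\le h/2\}\le K(x,y,h)\le 1\{d(x,y)\le h\}.
\end{equation}
This includes the usual radial kernels $K(d(x,y)/h)$ and asymmetric weights. With $K_i=K(x,X_i,h)$, the Nadaraya--Watson estimator is $\hat r(x)=\sum K_iY_i/\sum K_i$, and its bias is
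\[b_n(r,x)=\frac{\int K(x,y,h)\{r(y)-r(x)\}\,d\nu(y)}{\int K(x,y,h)\,d\nu(y)}=O(h).\]
The bandwidth $h=h_n(x)$ is optimal when $nh^2\phi_x(h)\asymp1$. The standard error is then also of order $h$.

The empirical log likelihood ratio is
\[lr_n(\mu)=-2\max\Big\{\sum_i\log(np_i):\ p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_iK_i(Y_i-\mu)=0\Big\}.\]
A \emph{correction} is a statistic $\hat b_n(x)$ subtracted from the responses. It gives the ratio $lr_n^*(\mu)=lr_n(\mu+\hat b_n)$ and the interval $I_n^*(x)=\{\mu:lr_n^*(\mu)\le z^2\}$, where $z^2$ is the $1-\alpha$ quantile of $\chi_1^2$. We call the correction \emph{consistent} at $(r,x)$ if
\begin{equation}\label{eq:consistent}
\hat b_n(x)-b_n(r,x)=o_p(h).
\end{equation}
At the optimal bandwidth, this says that $I_n^*$ agrees to first order with the interval of an oracle who knows the bias. Lemmas 2 and 3 of \cite{lian09} amount to (\ref{eq:consistent}) for $\hat b_n=\sum K_i\{\hat r(X_i)-\hat r(x)\}/\sum K_i$. We call a correction \emph{split} if it is computed from $X_1,\dots,X_n$ and an independent pilot sample from the same model.

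\subsection{Differentiable designs}
For a Lipschitz function $f$ define the seminorms
\[\|f\|_{x,h}=\frac1{h\phi_x(h)}\int_{B(x,h)}|f-f(x)|\,d\nu,\qquad \|f\|_x=\limsup_{h\to0}\|f\|_{x,h}.\]
A Borel set $A$ is a \emph{chart} if there is a Lipschitz map $\varphi:H\to\R^q$, $q\ge0$, with the following property: for every Lipschitz $f$ and almost every $x\in A$, some $a\in\R^q$ satisfies $\|f-a^T\varphi\|_x=0$. Let $D$ be a countable union of charts of largest possible measure. It is unique up to a null set. The design is \emph{differentiable} if $\nu(D)=1$.

This is Cheeger's definition with the remainder measured in mean. It holds for densities on manifolds and for mixtures of these in different dimensions. By \cite{cheeger99} it also holds for every doubling measure with a Poincar\'e inequality, and such measures can have any real dimension above one \citep{laakso00}.

\subsection{A correction for all differentiable designs}
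Fix a dense sequence $z_1,z_2,\dots$ in $H$ and put $d_j=d(\cdot,z_j)$. These functions are known, so we can compute their empirical biases $B_n(d_j)$, where
\[B_n(f)=\sum_iK_i\{f(X_i)-f(x)\}\Big/\sum_iK_i.\]
We look for a contrast of the pilot data which reproduces these biases and has small variance.

Let $(X_i',Y_i')$, $1\le i\le m$, be a pilot sample. It may be independent of the main sample, a fixed part of it, or all of it. Take a pilot bandwidth $\ell$; the choice $\ell=1/\log m$ is always admissible. Put
\begin{gather*}
\mathcal I=\{i:X_i'\in B(x,\ell)\},\qquad N'=\#\{i:X_i'\in B(x,\ell/2)\},\\
\bar K=\sum_iK_i\big/\#\{i:X_i\in B(x,h)\}.
\end{gather*}
Let $(\hat v_i)_{i\in\mathcal I}$ solve the linear program
\begin{equation}\label{eq:lp}
\begin{gathered}
\text{minimize}\quad\max_{j\le m}2^{-j}\Big|\sum_{i\in\mathcal I}v_id_j(X_i')-B_n(d_j)\Big|\\
\text{subject to}\quad\sum_{i\in\mathcal I}v_i=0,\qquad |v_i|\le\frac{2h}{\ell N'\bar K}.
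\end{gathered}
\end{equation}
Ties are broken by a measurable rule that uses only the covariates. The correction is
\begin{equation}\label{eq:bhat}
\hat b_n(x)=\sum_{i\in\mathcal I}\hat v_iY_i',
\end{equation}
or zero if a denominator vanishes.

\begin{theorem}\label{th:1}
Assume (c1)--(c5) of the Appendix. For every Lipschitz $r$ and almost every $x\in D$, the correction (\ref{eq:bhat}) is consistent, and $lr_n^*(r(x))\to\chi_1^2$ in distribution.
\end{theorem}

The corrected interval is a translate of the uncorrected one, so it has the same length. The pilot size may tend to infinity arbitrarily slowly. The procedure never estimates a chart or its dimension. This is possible because the bound on the weights in (\ref{eq:lp}) comes from an inequality which holds with the same constant for all differentiable designs.

\subsection{Necessity of differentiability}
In the negative results the errors are normal and the bandwidth is optimal. The procedures may use full knowledge of $\nu$ and of the error variance.

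\begin{theorem}\label{th:2}
Assume (c1)--(c4) and (c6), and suppose that $\nu(D)<1$. For any kernel $K$ and any $\varepsilon\in(0,1)$, there are a kernel $K'$ with $(1-\varepsilon)K\le K'\le K$, pilot sizes $m_n\to\infty$, and a set $E$ of positive measure with the following property. For every split correction used with $K'$ and $m_n$, there is a Lipschitz $r$ such that
\[\liminf_{n\to\infty}P\{r(x)\in I_n^*(x)\}<1-\alpha\qquad\text{for almost every }x\in E.\]
\end{theorem}

Together the two theorems give the characterization.

\begin{corollary}
Under (c1)--(c4) and (c6), the following are equivalent.

(a) The design is differentiable.

(b) For every kernel and every sequence $m_n\to\infty$, some split correction satisfies $lr_n^*(r(x))\to\chi_1^2$ in distribution for every Lipschitz $r$ and almost every $x$.
\end{corollary}

\subsection{Hilbert space covariates and the optimal rate}
Theorem \ref{th:2} perturbs the kernel and restricts the pilot. In Hilbert space neither is needed. Call a compact set \emph{rectifiable} if some orthogonal projection of finite rank is bi-Lipschitz on it and maps the restriction of $\nu$ to a measure with a Lebesgue density on its range. Rank zero accounts for atoms. Let $R$ be a countable union of rectifiable sets of largest possible measure. The design is rectifiable if $\nu(R)=1$.

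\begin{theorem}\label{th:3}
Let $H$ be a separable Hilbert space, and assume (c1)--(c4) and (c6). Fix any kernel.

(a) For every Lipschitz $r$, the correction (\ref{eq:bhat}), with a pilot satisfying (c5), is consistent at almost every $x\in R$.

(b) Let $A$ be a Borel set with $\nu(A\setminus R)>0$, and let $\hat b_n$ be any correction computed from the whole sample. There is a bounded Lipschitz $r$ for which consistency fails on a subset of $A$ of positive measure. The same holds for every split correction with $m\le n$, and on that subset its coverage has lower limit below $1-\alpha$.
\end{theorem}

Thus a consistent correction exists if and only if the design is rectifiable. The proof of (b) also gives the following result, in any metric space.

\begin{theorem}\label{th:4}
Assume (c1), (c3), (c4) and (c6). For every estimator $T_n(x)$ there is a bounded Lipschitz $r$ such that $T_n(x)-r(x)=o_p(h_n(x))$ fails on a set of positive measure.
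\end{theorem}

In particular, no studentized estimator with standard error $o_p(h_n)$ is asymptotically normal about $r(x)$ for every Lipschitz $r$ and almost every $x$. In this sense the rate in Theorem \ref{th:1} is optimal. The bound holds for one fixed $r$, without the vanishing factor in the individual lower bounds for integrated risk of \cite{agk00}. Superefficiency at a single prescribed point is studied by \cite{blz97}.

\section{Examples}
\subsection{Designs that admit a correction}
Under its derivative semi-metric, the simulation design of \cite{lian09} is a smooth two-parameter family. It is rectifiable, so Theorem \ref{th:1} applies. On a manifold, however, the first-order bias of a radial kernel already cancels by symmetry. In the next example it does not.

Fix a large integer $M$. Say that $t\in[0,1]$ has level $k$ if $t\in M^{-k}\mathbb Z\setminus M^{1-k}\mathbb Z$. Give $[0,1]\times\{0,1\}^{\mathbb N}$ the uniform product measure. Define the distance from $(t,\omega)$ to $(t',\omega')$ as the least length of a walk in $[0,1]$ from $t$ to $t'$ that visits a point of level $k$ whenever $\omega_k\ne\omega_k'$. This is a space of \cite{laakso00}. It has $\phi_x(h)\asymp h^s$ with $s=1+\log2/\log M$, and it satisfies a Poincar\'e inequality, so it is differentiable. Like every separable metric space, it is isometric to a set of continuous curves with the supremum distance.

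Take $r(t,\omega)=t$, the uniform kernel and $h_n=n^{-1/(2+s)}$. Suppose that $h\sim M^{-k-1/2}$ and that a point of level $k$ lies at $t+uh$, with $1/4\le u\le1/2$. For almost every $t$ this happens for infinitely many $k$. No other point of level at most $k$ is within distance $h$, and digits beyond the $k$th can be changed at cost $O(hM^{-1/2})$. Up to a relative error $O(M^{-1/2})$, the ball therefore consists of two segments of equal density, $[t-h,t+h]$ and $[t+(2u-1)h,t+h]$. The bias is
\[\Big\{\frac{u(1-u)}{2-u}+O(M^{-1/2})\Big\}h\ge h/10.\]
By Lemma \ref{lem:el} below, with normal errors the uncorrected interval undercovers along a subsequence at almost every point. The corrected interval is asymptotically exact.

\subsection{Designs that admit none}
On a rectifiable set, $\phi_x(h)\asymp h^q$ almost everywhere for an integer $q$. Hence no Hilbert space design of non-integer fractal order admits a consistent correction.

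An integer order is not enough. Suppose that $d^{1/\zeta}$ is a metric on the support for some $\zeta<1$. By Fubini's theorem and the density theorem, a rectifiable set of positive measure and positive rank contains, for every $k$, a chain of distinct points $x_0,\dots,x_k$ with steps at most $Cd(x_0,x_k)/k$. The triangle inequality for $d^{1/\zeta}$ would give $1\le k(C/k)^{1/\zeta}$, which is false for large $k$. So only atoms are rectifiable.

This applies to $X=1_{[0,T]}$ in $L^2[0,1]$ with $T$ uniform, where $d=|T-T'|^{1/2}$. Here $\phi_x(h)=2h^2$ for small $h$, and the design meets all the conditions of \cite{lian09}. By Theorem \ref{th:3}, his Lemmas 2 and 3 cannot both hold as stated, and no other pilot achieves their combined conclusion.

It also applies to H\"older classes, since $(H,\|\cdot\|^\zeta)$ embeds isometrically in a Hilbert space \citep{schoenberg38}. For an exponent $\zeta<1$, no atomless Hilbert space design satisfying (c1) admits a consistent correction at the optimal bandwidth, not even the uniform law on an interval.

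\section{Conclusions}
Small ball probabilities determine the usual rate of functional kernel regression, but they do not determine whether its bias can be corrected. That depends on whether Lipschitz functions have derivatives. When they do, distances suffice to carry out the correction.

The results have the following limits. Coverage is asymptotic for each fixed $r$ and almost every $x$, and is not uniform over a Lipschitz ball. We treat independent data, whereas \cite{lian09} allows mixing. Our doubling condition, like his, excludes Gaussian laws of infinite rank under the full norm. Finally, we have not removed the two restrictions in Theorem \ref{th:2} outside Hilbert space, and we do not claim that this is possible.

\section*{Appendix: Proofs}
The conditions are as follows. Those involving $x$ are required for almost every $x$.
\begin{itemize}
\item[(c1)] $H$ is complete and separable, and $\limsup_{h\to0}\phi_x(2h)/\phi_x(h)<\infty$.
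\item[(c2)] The kernel satisfies (\ref{eq:kernel}).
\item[(c3)] The function $\sigma^2(y)=Var(\epsilon|X=y)$ is positive and continuous, and $E(|\epsilon|^3|X)$ is bounded.
\item[(c4)] $h=h_n(x)$ is nonrandom and Borel in $x$, with $h\to0$, $n\phi_x(h)\to\infty$ and $nh^2\phi_x(h)=O(1)$.
\item[(c5)] $m\to\infty$, $\ell\to0$ and $m\ell^2\phi_x(\ell)\to\infty$.
\item[(c6)] The errors are $N(0,\sigma^2)$ and independent of the covariates, and $\liminf nh^2\phi_x(h)>0$.
\end{itemize}
Theorem 2 of \cite{lian09} requires $\int_0^\delta\phi_x(h)\,dh>C\delta\phi_x(\delta)$ for small $\delta$. This gives $\phi_x((1-C/2)\delta)\ge(C/2)\phi_x(\delta)$ and is equivalent to the doubling in (c1). Condition (c4) is his bandwidth condition. Under (c1), $\phi_x(\ell)$ is bounded below by a power of $\ell$, so $\ell=1/\log m$ satisfies (c5). Statistics are jointly measurable in $x$ and the data, and may be randomized.

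We use some standard facts throughout. Under (c1), the Vitali covering theorem for closed balls and the Lebesgue density theorem hold for $\nu$ \citep[Section 3.4]{hkst15}. If two Lipschitz functions agree on a set, their difference has $\|\cdot\|_x=0$ at each of its density points. An $L$-Lipschitz function $f$ on a set $E$ has the $L$-Lipschitz McShane extension $\inf_{y\in E}\{f(y)+Ld(\cdot,y)\}$.

Call a compact set $F$ \emph{regular} if $\nu(F)>0$ and, for some $\kappa\ge2$,
\[0<\phi_y(2t)\le\kappa\phi_y(t)\qquad(y\in F,\ t>0).\]
Under (c6) we also require $\kappa^{-1}\le nh_n(y)^2\phi_y(h_n(y))\le\kappa$ for $y\in F$ and $n\ge\kappa$. Every set of positive measure contains a regular set. By comparing measures of disjoint balls, an $sh$-separated subset of $F\cap B(x,h)$ has cardinality bounded in terms of $s$ and $\kappa$. For $y,y'\in F$, averaging $|f(y)-f(y')|\le|f-f(y)|+|f-f(y')|$ over $B(y,d(y,y'))$ gives
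\begin{equation}\label{eq:lip}
|f(y)-f(y')|\le3\kappa^2d(y,y')\sup_{h\le2d(y,y')}\max(\|f\|_{y,h},\|f\|_{y',h}).
\end{equation}
Under (c6), put $n(y,\rho)=\lfloor\{2\kappa\rho^2\phi_y(\rho)\}^{-1}\rfloor$. It is bounded on $F$ for fixed $\rho$, and tends to infinity uniformly as $\rho\to0$. For small $\rho$ and $n=n(y,\rho)$, the ratio $h_n^2\phi_y(h_n)/\{\rho^2\phi_y(\rho)\}$ lies in $[2,4\kappa^2]$. Therefore
\begin{equation}\label{eq:grid}
\rho\le h_n(y)\le2\kappa\rho,\qquad n\rho^2\phi_y(\rho)\le1\qquad(y\in F,\ n=n(y,\rho)).
\end{equation}

\bigskip
\noindent\textit{Proof of Theorem \ref{th:1}.}
Define
\[\Theta_{x,\ell}(f)=\frac2{\ell\phi_x(\ell/2)}\min_{t\in\R}\int_{B(x,\ell)}|f-t|\,d\nu.\]
By Lemma \ref{lem:span} below, almost every $x\in D$ has two properties. First, $\|f\|_x\le\liminf_{\ell\to0}\Theta_{x,\ell}(f)$ for all finite rational combinations $f$ of the $d_j$. Second, $r=f_0+f_1$, where $f_0$ is a finite linear combination of the $d_j$ and $\|f_1\|_x=0$. Fix such an $x$. Write $v(f)=\sum_{\mathcal I}v_if(X_i')$, and let suprema over $v$ range over the feasible set of (\ref{eq:lp}).

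Step 1. We bound $B_n(f)$ and compute $\sup_vv(f)$. The counts in both windows tend to infinity in probability. By (c1) and (c2), $1/\bar K$ and $|\mathcal I|/N'$ are $O_p(1)$. For fixed Lipschitz $f$, the law of large numbers for bounded variables gives
\begin{equation}\label{eq:B}
|B_n(f)|\le(h/\bar K)\{\|f\|_x+o_p(1)\}.
\end{equation}
Linear programming duality gives the first equality in
\begin{equation}\label{eq:v}
\sup_vv(f)=\frac{2h}{\ell N'\bar K}\min_t\sum_{i\in\mathcal I}|f(X_i')-t|=(h/\bar K)\{\Theta_{x,\ell}(f)+o_p(1)\}.
\end{equation}
The second is the law of large numbers, which is uniform over the relevant range $t=f(x)+O(\ell)$. Also, for all 1-Lipschitz $f$ and all feasible $v$,
\begin{equation}\label{eq:crude}
|B_n(f)|+|v(f)|\le h+2h|\mathcal I|/(N'\bar K)=O_p(h).
\end{equation}

Step 2. We show that the minimum in (\ref{eq:lp}) is $o_p(h)$. Fix $J$ and put $f_a=\sum_{j\le J}a_jd_j$. For rational $a$, (\ref{eq:B}), (\ref{eq:v}) and the first property of $x$ give
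\[B_n(f_a)\le\sup_vv(f_a)+o_p(h).\]
By (\ref{eq:crude}) and a finite net, this holds uniformly over the unit ball of $\R^J$. By the separation theorem, the vector $(B_n(d_j))_{j\le J}$ is then within $o_p(h)$ of the compact convex set $\{(v(d_j))_{j\le J}\}$. The indices $j>J$ contribute at most $2^{-J}O_p(h)$ to the objective, where the $O_p$ term is that of (\ref{eq:crude}). Since $J$ is arbitrary, the claim follows.

Step 3. By Step 2, $\hat v(f_0)-B_n(f_0)=o_p(h)$. Since $\Theta_{x,\ell}(f_1)=O(\|f_1\|_{x,\ell})\to0$ and the feasible set is symmetric, (\ref{eq:B}) and (\ref{eq:v}) show that $B_n(f_1)$ and $\hat v(f_1)$ are $o_p(h)$. Given all the covariates, the noise $\sum\hat v_i\{Y_i'-r(X_i')\}$ has mean zero and variance
\[O\Big(\sum\hat v_i^2\Big)=O_p\Big(\frac{h^2}{m\ell^2\phi_x(\ell)}\Big)=o_p(h^2).\]
Finally $B_n(r)-b_n(r,x)=O_p(h\{n\phi_x(h)\}^{-1/2})$. This proves consistency, and Lemma \ref{lem:el}(a) completes the proof.

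\begin{lemma}\label{lem:el}
Assume (c1)--(c4). (a) A consistent correction satisfies $lr_n^*(r(x))\to\chi_1^2$ in distribution. (b) Under (c6), a split correction that is not consistent at $(r,x)$ has $\liminf P\{r(x)\in I_n^*(x)\}<1-\alpha$.
\end{lemma}
\textit{Proof of Lemma \ref{lem:el}.}
Put
\[k_n=n\phi_x(h),\qquad s_n=\frac{\sigma(x)(\sum K_i^2)^{1/2}}{\sum K_i},\qquad Z_n=\frac{\sum K_i\epsilon_i}{\sigma(x)(\sum K_i^2)^{1/2}}.\]
Then $s_n$ is of exact order $k_n^{-1/2}$ in probability, so $h=O_p(s_n)$. By Lyapunov's theorem $Z_n\to N(0,1)$, and
\[\hat r(x)=r(x)+b_n+s_nZ_n+o_p(h).\]
Let $W_i=K_i(Y_i-\mu)$. Uniformly in $|\mu-r(x)|\le Ck_n^{-1/2}$, condition (c3) gives
\[\sum W_i=O_p(k_n^{1/2}),\quad \sum W_i^2=\{\sigma^2(x)+o_p(1)\}\sum K_i^2,\quad\max|W_i|=o_p(k_n^{1/2}).\]
The $W_i$ take both signs with probability tending to one, since otherwise $\sum W_i^2\le\max|W_i|\,|\sum W_i|$. The expansion of the Lagrange multiplier in \cite{owen90} uses only these bounds. It gives, uniformly in the same range,
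\[lr_n(\mu)=\{\hat r(x)-\mu\}^2/s_n^2+o_p(1).\]
Taking $\mu=r(x)+\hat b_n$ proves (a).

The set $\{lr_n\le z^2\}$ is the image of a convex set of weights under $p\mapsto\sum p_iK_iY_i/\sum p_iK_i$. It is therefore an interval, and its endpoints are $\hat r(x)\pm zs_n+o_p(s_n)$. In case (b), $Z_n$ is standard normal given the covariates and the pilot. So the coverage is $E\Psi((\hat b_n-b_n)/s_n)+o(1)$, where $\Psi(t)=P(|N(0,1)-t|\le z)$. Since $\Psi(0)=1-\alpha$, $\Psi$ is strictly decreasing in $|t|$, and $s_n$ is of order $h$, (b) follows.

\begin{lemma}\label{lem:span}
Assume (c1) and let $f$ be Lipschitz. For almost every $x\in D$:

(a) there is a finite linear combination $f_0$ of the $d_j$ with $\|f-f_0\|_x=0$;

(b) $\|f\|_x\le\liminf_{h\to0}\Theta_{x,h}(f)$.
\end{lemma}
The proof uses the next lemma. Say that a regular set $F$ \emph{oscillates} if there is $c>0$ such that, for every $\eta>0$, some 1-Lipschitz $g$ satisfies
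\begin{equation}\label{eq:osc}
\|g\|_x<\eta\qquad\text{and}\qquad\sup_{h<\eta}\|g\|_{x,h}>c
\end{equation}
for all $x\in F$ outside a set of measure less than $\eta$.

\begin{lemma}\label{lem:sum}
If $F$ oscillates, there are a compact $E\subset F$ of positive measure, numbers $0<\delta_k<\eta_k\le2^{-k}$, and 1-Lipschitz functions $0\le g_k\le\eta_k$ such that:

(a) $\sum_k|g_k(y)-g_k(y')|\le3d(y,y')$ for $y,y'\in E$;

(b) for $x\in E$ there is $\rho_k(x)\in(\delta_k,\eta_k)$, Borel in $x$, with $\|g_k\|_{x,\rho_k(x)}>c$;

(c) $\nu(E\cap D)=0$.
\end{lemma}
\textit{Proof of Lemma \ref{lem:sum}.}
Let $\eta<\min(c,1)$, and take $g$ from (\ref{eq:osc}) with $\eta^2/8$ in place of $\eta$. Replace it by $\dist(g+u,\eta\mathbb Z)$. This leaves $\|g\|_{x,h}$ unchanged for $h<\eta^2/8$, unless $g(x)+u$ is within $\eta^2/8$ of $(\eta/2)\mathbb Z$. By averaging over $u$, we can make the measure of this exception at most $\eta/2$. Hence there are $\delta\in(0,\eta)$ and a compact set, missing less than $\eta$ of the measure of $F$, on which $\|g\|_{x,h}\le\eta$ for all $h\le\delta$, and $\|g\|_{x,h}>c$ for some $h\in(\delta,\eta)$. By right continuity the latter $h$ can be taken rational, and so chosen measurably.

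Apply this successively to obtain $g_k,\delta_k,E_k$ from $\eta_k$, with $\eta_{k+1}=2^{-k-2}\delta_k$. Take $\eta_1$ so small that $\sum\eta_k<\min\{c/2,\nu(F),1/(3\kappa^2)\}$. Then $E=\bigcap E_k$ has positive measure and satisfies (b).

For distinct $y,y'\in E$, let $k$ be the least index with $d(y,y')>\delta_k/2$. The ratio $|g_j(y)-g_j(y')|/d(y,y')$ is at most $3\kappa^2\eta_j$ for $j<k$, by (\ref{eq:lip}). It is at most $1$ for $j=k$, and at most $2^{-j}$ for $j>k$. This gives (a).

For $\omega\in[-1,1]^{\mathbb N}$, let $r_\omega$ be the 3-Lipschitz McShane extension of $\sum\omega_kg_k$ from $E$. At a density point $x$ of $E$, integrating over $E\cap B(x,\rho_k(x))$ gives
\[\|r_\omega\|_{x,\rho_k(x)}\ge c|\omega_k|-\sum_{j<k}\eta_j-\sum_{j>k}\eta_j/\delta_k-o(1).\]
Thus $\|r_\omega\|_x\ge c/2$ whenever $\limsup|\omega_k|=1$. For any $N$, consider the $N$ functions $r_\omega$ given by the indicators of the residue classes modulo $N$. Every nontrivial linear combination of them has positive seminorm at $x$. In a chart of dimension less than $N$, this can happen only on a null set. This proves (c).

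\bigskip
\noindent\textit{Proof of Lemma \ref{lem:span}.}
We may split $D$ into countably many pieces and discard dependent coordinates. So it suffices to work on a regular subset $F$ of a chart, on which $a\mapsto\|a^T\varphi\|_x$ is uniformly equivalent to the Euclidean norm. The coefficient $a=\nabla f(x)$ in the definition of a chart is then unique, measurable and linear in $f$. It is bounded by a multiple of the Lipschitz constant of $f$.

We first claim that
\begin{equation}\label{eq:weak}
\begin{gathered}
\text{if $f_j\to f$ pointwise with bounded Lipschitz constants,}\\
\text{then $\nabla f_j\to\nabla f$ weakly in $L^2(F,\nu)$.}
\end{gathered}
\end{equation}
We may take $f=0$ and Lipschitz constants at most $1/2$. If the claim fails, a subsequence of $\nabla f_j$ has a weak limit $\xi\neq0$. By Mazur's lemma we can pass to convex combinations, so that $f_j\to0$ pointwise and $\nabla f_j\to\xi$ almost everywhere. Choose $c>0$ and a regular $F'\subset F$ on which $\|\xi(x)^T\varphi\|_x>2c$. Given $\eta$, take $j$ so large that $\|f_j\|_x>c$ and $\sup_{l\ge j}\|f_j-f_l\|_x<\eta$ on $F'$, outside a set of measure less than $\eta/2$. For fixed $x$ and $h$, we have $\|f_j-f_l\|_{x,h}\to\|f_j\|_{x,h}$ as $l\to\infty$. So $g=f_j-f_l$ satisfies (\ref{eq:osc}) for large $l$, outside a set of measure less than $\eta$. Thus $F'\subset D$ oscillates, contrary to Lemma \ref{lem:sum}(c).

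(a) Let $f$ be 1-Lipschitz. The functions $f_j=\min_{i\le j}\{f(z_i)+d_i\}$ are 1-Lipschitz and converge pointwise to $f$. By the density theorem, $\nabla f_j(x)$ is one of the vectors $\nabla d_i(x)$ almost everywhere. The vector fields lying almost everywhere in the span of these vectors form a closed subspace of $L^2(F,\nu)$. By (\ref{eq:weak}), $\nabla f$ belongs to it.

(b) Suppose not. After shrinking $F$, there are constants $a_1<a_2<a_3$ with $\liminf_h\Theta_{x,h}(f)<a_1$ and $\|f\|_x>a_3$ on $F$. For each $j$, Vitali's theorem gives finitely many disjoint balls $B=B(x_B,h_B)$, with $x_B\in F$, $h_B\le1/j$ and total measure at least $\nu(F)/2$, such that
\[\frac2{h_B}\int_B|f-t_B|\,d\nu\le a_1\nu(B/2),\qquad a_3\nu(F\cap B/2)\ge a_2\nu(B/2).\]
Here $B/2=B(x_B,h_B/2)$, and $t_B$ is a median of $f$ on $B$. Put
\[\chi_B=\min\{1,(2-2d(\cdot,x_B)/h_B)_+\},\qquad f_j=f-\sum_B\chi_B(f-t_B).\]
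Since $|f-t_B|=O(h_B)$ on $B$, the $f_j$ have bounded Lipschitz constants and converge uniformly to $f$. For $y\in B$, the product rule gives
\[\|f_j\|_y\le(1-\chi_B(y))\|f\|_y+2|f(y)-t_B|/h_B,\]
while $\|f_j\|_y=\|f\|_y$ outside the balls. Hence
\[\int_F\|f_j\|_y\,d\nu\le\int_F\|f\|_y\,d\nu-(a_2-a_1)\nu(F)/(2\kappa).\]
But $\xi\mapsto\int_F\|\xi(y)^T\varphi\|_y\,d\nu$ is convex and continuous on $L^2(F,\nu)$, hence weakly lower semicontinuous. This contradicts (\ref{eq:weak}).

\bigskip
\noindent\textit{Proof of Theorem \ref{th:2}.}
Take a regular $F\subset H\setminus D$. It oscillates, by Lemma \ref{lem:keith} below. We use the objects of Lemma \ref{lem:sum} and its proof. For $x\in E$ and large $k$, put $n_k(x)=n(x,2\rho_k(x))$. By (\ref{eq:grid}), the bandwidth $h$ at this sample size lies in $[2\rho_k(x),4\kappa\rho_k(x)]$. These bandwidths are distinct for large $k$.

Step 1. We choose the kernel and the pilot sizes. At such a pair $(x,h)$ let $J_\pm=\int K(x,y,h)\{g_k(y)-g_k(x)\}_\pm\,d\nu(y)$. Lemma \ref{lem:sum}(b) and doubling give $J_++J_-\ge c'h\phi_x(h)$, with $c'>0$ fixed. The two kernels
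\[K\qquad\text{and}\qquad K\cdot[1-\varepsilon1\{g_k(y)<g_k(x)\}]\]
give the bias of $g_k$ the numerators $J_+-J_-$ and $J_+-(1-\varepsilon)J_-$. One of these has absolute value at least $\varepsilon(J_++J_-)/5$. Let $K'$ be the corresponding kernel at these pairs $(x,h)$, and $K$ elsewhere. With $K'$,
\[|b_{n_k(x)}(g_k,x)|\ge\varepsilon c'h/5.\]
The numbers $N_k=\sup_En_k(x)$ are finite and tend to infinity. Put $m_n=\min\{k:N_k\ge n\}$. Then $m_n\to\infty$ and $m_{n_k(x)}\le k$.

Step 2. Let the $\omega_k$ be independent and uniform on $\{0,1\}$, and let $\omega^k$ be $\omega$ with its $k$th digit changed. Fix a density point $x$ of $E$. The difference $r_\omega-r_{\omega^k}$ equals $\pm g_k$ on $E$. So at sample size $n_k(x)$ the two biases differ by at least $\{\varepsilon c'/5-o(1)\}h$, uniformly in $\omega$. Also $|r_\omega-r_{\omega^k}|\le\eta_k$ on all of $H$, by McShane's formula. The two laws of the data used by the correction therefore have Kullback--Leibler divergence at most $k\eta_k^2/(2\sigma^2)\to0$.

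Let $u_k(\omega)$ be the expectation of $\min\{1,|\hat b_n-b_n(r_\omega,x)|/h\}$ under $r_\omega$ at $n=n_k(x)$. It follows that $u_k(\omega)+u_k(\omega^k)\ge c''>0$ for all $\omega$ and all large $k$. If $u_k\to0$ with positive probability, Egorov's theorem gives an event $\Omega$ of positive probability on which the convergence is uniform. Approximation by cylinder sets shows that $P(\omega\in\Omega,\ \omega^k\in\Omega)\to P(\Omega)>0$, a contradiction.

So the correction is inconsistent at $(r_\omega,x)$ for almost every $\omega$. By Fubini's theorem, one $\omega$ serves for almost every $x\in E$. Lemma \ref{lem:el}(b) completes the proof.

\begin{lemma}\label{lem:keith}
Every regular set $F\subset H\setminus D$ oscillates.
\end{lemma}
\textit{Proof of Lemma \ref{lem:keith}.}
Put $L=3\kappa^2$ and $c_0=1/(4L)$. Fix $\eta>0$ and a small $s$ such that $1/(2s)$ is an integer.

Step 1. We show that every $A\subset F$ of positive measure has a subset of positive measure on which some 1-Lipschitz $f$ satisfies
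\begin{equation}\label{eq:gap}
\liminf_{h\to0}\|f\|_{x,h}<s^2,\qquad\|f\|_x>c_0.
\end{equation}
No subset of $A$ of positive measure is a chart. By induction, for every $N$ there are $N$ Lipschitz functions which are independent for $\|\cdot\|_x$ on a subset of positive measure. By Riesz's lemma, at each such $x$ they have rational combinations $f_1,\dots,f_N$ with $\|f_i\|_x<1$ and $\|f_i-f_j\|_x>1/2$ for $i\ne j$. There are countably many choices, so one serves on a compact $A'$ of positive measure. After shrinking $A'$, we have $\|f_i\|_{y,h}\le1$ for $y\in A'$ and $h\le2\operatorname{diam}A'$. By (\ref{eq:lip}) the $f_i$ are $L$-Lipschitz on $A'$. Replace them by their McShane extensions from $A'$.

Let $x$ be a density point of $A'$, and take a maximal $s^2h$-separated subset of $A'\cap B(x,h)$. Its size is bounded in terms of $s$ and $\kappa$, and the functions $\{f_i-f_i(x)\}/h$ are bounded by $L$ on it. If $N$ is large in terms of $s$ and $\kappa$, two of them differ by at most $s^2$ on this set. For this pair, $\|f_i-f_j\|_{x,h}\le(1+2L)s^2+o(1)$. One pair serves along a sequence $h\to0$ for a set of $x$ of positive measure. There $f=(f_i-f_j)/(2L)$ satisfies (\ref{eq:gap}) with $2s^2$ in place of $s^2$. Running the argument with $s/2$ gives (\ref{eq:gap}).

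Step 2. By exhaustion, finitely many disjoint compact sets $A_i$ cover $F$ up to measure less than $\eta/4$, each with a function $f_i$ satisfying (\ref{eq:gap}). For $\delta$ less than half the least distance between them, put
\[f=\max_i\min\{\dist(f_i+u,\delta\mathbb Z),\ (\delta-\dist(\cdot,A_i))_+\}.\]
This function is 1-Lipschitz. For all but countably many $u$, it equals $\pm f_i$ plus a constant near almost every point of $A_i$. So it satisfies (\ref{eq:gap}) almost everywhere on $\bigcup A_i$. Choose $h_0>0$ such that, outside a further set of measure $\eta/4$, $\|f\|_{x,h}>c_0$ for some $h\in[h_0,\eta)$.

Step 3. We flatten $f$ below the scale $h_0$. Suppose $x\in F$ and $\|f\|_{x,h}<s^2$. By the pigeonhole principle, some $\rho\in[h/2,h]$ satisfies $\phi_x(\rho)-\phi_x(\rho-sh)\le2s\phi_x(h)$. By Markov's inequality, $|f-f(x)|\le sh$ on $B(x,h)$ outside a set of measure $s\phi_x(h)$. For $B=B(x,\rho)$ put
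\[\tau_B=(\rho-d(\cdot,x))_+,\qquad u_B=\max\{-\tau_B,\min(f-f(x),\tau_B)\}.\]
Then $u_B$ is 1-Lipschitz and vanishes off $B$. On $B$ it equals $f-f(x)$, outside a set of measure $3s\kappa\nu(B)$.

Cover almost all of $\bigcup A_i$ by disjoint balls of this kind, with radii below $c_0h_0/4$, and put $g=f-\sum u_B$. This function is 3-Lipschitz. Outside a set of measure $3s\kappa$ it is constant on each ball, so $\|g\|_y=0$ at almost every such point. Since $|g-f|\le c_0h_0/4$, we also have $\|g\|_{x,h}\ge\|f\|_{x,h}-c_0/2$ for $h\ge h_0$. If $3s\kappa<\eta/4$, then $g/3$ satisfies (\ref{eq:osc}) with $c=c_0/6$.

\bigskip
\noindent\textit{Proof of Theorem \ref{th:3}.}
(a) On a rectifiable set with projection $P$, a Lipschitz function has the form $\tilde f\circ P$ with $\tilde f$ Lipschitz on the range of $P$. By Rademacher's theorem and the density theorem, the set is a chart with $\varphi=P$. So Theorem \ref{th:1} applies.

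(b) We use the following published fact. \emph{If $\lambda$ is a finite singular measure on $\R^q$, $q\ge1$, there are a Borel set $A_\lambda$ carrying $\lambda$ and a Borel field of proper subspaces $T(u)$ such that every Lipschitz curve $\gamma$ satisfies $\gamma'(t)\in T(\gamma(t))$ for almost every $t\in\gamma^{-1}(A_\lambda)$.}

Here $T$ is the decomposability bundle. Lipschitz functions are differentiable along it $\lambda$-almost everywhere \citep[Theorem 1.1]{am16}, so it is proper by \citet[Theorem 1.14]{dr16}. For a closed convex circular cone $C$, the set where $T\cap C=\{0\}$ has a subset of equal measure that meets every curve directed by $C$ in zero length \citep[Section 7]{am16}. Removing the exceptional sets for a countable dense family of cones gives $A_\lambda$. Indeed, if the conclusion failed for $\gamma$, then on a compact set of times of positive measure all increments of $\gamma$ would lie in one of these cones avoiding $T$. Linear interpolation would then give a forbidden curve.

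Fix a regular $F_0\subset A\setminus R$.

Step 1. We find a compact $F\subset F_0$ of positive measure, and subspaces $V(x)$ of a fixed finite dimension $q$, with orthogonal projections $P_x$ norm continuous on $F$, such that:
\begin{itemize}
\item[(i)] every Lipschitz curve satisfies $\gamma'(t)\in V(\gamma(t))$ for almost every $t\in\gamma^{-1}(F)$;
\item[(ii)] $\dist(x+v,F_0)=o(\|v\|)$ as $v\to0$ in $V(x)$, uniformly in $x\in F$;
\item[(iii)] for almost every $x\in F$, there are $x'\in F$ arbitrarily close to $x$ with $\|(I-P_x)(x'-x)\|>\|x'-x\|/2$.
\end{itemize}
For $x\in F_0$ let $W(x)=\{v:\dist(x+tv,F_0)=o(|t|)\text{ as }t\to0\}$. This set is closed and stable under scalar multiplication, and its graph is Borel. If $\gamma$ is differentiable at a density point $t$ of $\gamma^{-1}(F_0)$, then $\gamma'(t)\in W(\gamma(t))$.

We check that $W(x)$ is almost everywhere a subspace. Otherwise, measurable selection gives $v(x),w(x)\in W(x)$ with $v(x)+w(x)\notin W(x)$ on a set of positive measure. By the theorems of Lusin and Egorov, on a compact subset $F'$ of positive measure $w$ is continuous and $\dist(y+tw(y),F_0)=o(|t|)$ uniformly. At a density point $x$ of $F'$, doubling shows that each point of $F_0$ within $O(|t|)$ of $x$ is within $o(|t|)$ of $F'$. So $x+tv(x)$ is within $o(|t|)$ of some $y\in F'$, and $x+tv(x)+tw(x)=y+tw(y)+o(|t|)$ is within $o(|t|)$ of $F_0$. This is a contradiction.

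For small $t$, $k$ orthonormal vectors in $W(x)$ give $k$ points of $F_0\cap B(x,2t)$ that are $t$-separated. So the dimension of $W(x)$ is bounded. The theorems of Lusin and Egorov now give a pair $(F,V)$, with $V=W$, satisfying (i) and (ii). Among all pairs satisfying (i) and (ii), take one with $q$ least.

If (iii) fails, there are a compact $F_1\subset F$ of positive measure and a projection $P$ of rank $q$ such that
\[\|(I-P_x)(x'-x)\|\le\|x'-x\|/2,\qquad\|P_x-P\|\le1/4\qquad(x,x'\in F_1).\]
Then $P$ is bi-Lipschitz on $F_1$ and maps each $V(x)$ bijectively onto its range. Since $F_1$ has no rectifiable subset of positive measure, $q\ge1$ and the image of $\nu|_{F_1}$ under $P$ is singular. By the fact above, the subspaces $\{v\in V(x):Pv\in T(Px)\}$ have dimension below $q$ and satisfy (i) on a subset of $F_1$ of full measure. They inherit (ii). After another use of Lusin's theorem, this contradicts the minimality of $q$.

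Step 2. We construct bumps. Write $\vartheta_n(r,y)=b_n(r,y)$. A \emph{$(c,\Gamma)$-bump} of size $\rho$ at $x\in F$ consists of a 1-Lipschitz function $0\le g\le\rho$, a closed set $Q$ off which $g$ vanishes, and a Borel set $E\subset Q\cap F_0$, such that
\begin{equation}\label{eq:bump}
\begin{gathered}
B(x,\rho/8)\subset Q\subset B(x,\Gamma\rho),\qquad\nu(E)\ge c\nu(Q),\\
|\vartheta_{n(y,4\rho)}(g,y)|\ge c\rho\quad\text{for all }y\in E.
\end{gathered}
\end{equation}
Say that $f$ has \emph{slope at most $a$} if every Lipschitz curve satisfies $|(f\circ\gamma)'|\le a\|\gamma'\|$ almost everywhere on $\gamma^{-1}(F)$. We show that there is $c>0$ with this property: for every $\eta\in(0,1)$ there is $\Gamma$ such that almost every $x\in F$ has arbitrarily small $(c,\Gamma)$-bumps of slope at most $\eta$. It is essential that $c$ does not depend on $\eta$.

Let $x$ be a density point of $F$ satisfying (iii). Take $x'$ as in (iii), with $\rho=\|x'-x\|$ small. Put $P=P_x$ and
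\[Q(l,w)=\{y:\|P(y-x)\|\le l,\ \|(I-P)(y-x)\|\le w\}.\]
For $l_j=2^j\rho/\eta$, doubling gives $\phi_x(\rho/4)\le\nu(Q(l_j,\rho/4))\le C_\eta\kappa^j\phi_x(\rho/4)$. So some $l=l_j$, with $j$ bounded in terms of $\eta$ and $\kappa$, satisfies
\[\nu(Q(2l,\rho/4))\le2\kappa\,\nu(Q(l,\rho/4)).\]
Set $Q=Q(2l,\rho/4)$, $Q_0=Q(l,\rho/8)$ and $E=Q_0\cap F_0$. The bound on $j$ determines $\Gamma$. Define
\[|u|_*=\max\{\|(I-P)u\|,\ \rho\|Pu\|/(8l)\},\qquad g(y)=\min\{\rho/8,\ (\rho/4-|y-x|_*)_+\}.\]
This function is 1-Lipschitz, vanishes off $Q$, and takes its maximum $\rho/8$ on $Q_0$. For small $\rho$, continuity of $P_y$ gives $|v|_*\le\eta\|v\|$ for $y\in F\cap Q$ and $v\in V(y)$. By (i), $g$ has slope at most $\eta$.

To bound $\nu(E)$, take a maximal $\rho$-separated set $\{v_i\}$ in $\{v\in V(x):\|v\|\le l-\rho\}$. By (ii) there are $x_i\in F_0$ within $\rho/16$ of $x+v_i$. The balls $B(x_i,\rho/16)$ are disjoint and lie in $Q_0$, while the balls $B(x_i,3\rho)$ cover $Q(l,\rho/4)$. Hence $\nu(Q)\le2\kappa^7\nu(Q_0)$. Since $x$ is a density point, $\nu(E)\ge\nu(Q_0)/2$ for small $\rho$.

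Finally let $y\in E$. By (ii) at $x'$ and continuity of the projections, some $y'\in F_0$ is within $\rho/16$ of $x'+P(y-x)$. Then $\|(I-P)(y'-x)\|>7\rho/16$ and $\|y'-y\|\le19\rho/16$. So $g$ vanishes on $B(y',\rho/8)$, and this ball lies in $B(y,2\rho)$. At $n=n(y,4\rho)$ we have $4\rho\le h\le8\kappa\rho$. Since $g\le g(y)$ everywhere,
\[-b_n(g,y)\ge c_K\,\frac\rho8\,\frac{\phi_{y'}(\rho/8)}{\phi_{y'}(10\kappa\rho)}.\]
This proves (\ref{eq:bump}), with $c$ depending only on $c_K$ and $\kappa$.

Step 3. We build $r$. For an estimator $\hat\vartheta_n$ of $\vartheta_n$, put
\begin{gather*}
e_n(r,y)=E_r\min\{1,|\hat\vartheta_n(y)-\vartheta_n(r,y)|/h_n(y)\},\\
\Delta(r,N,\beta)=\{y\in F_0:e_n(r,y)>\beta\text{ for some }n\ge N\}.
\end{gather*}
If the first assertion of (b) is false, then
\begin{equation}\label{eq:hyp}
\lim_{N\to\infty}\nu(\Delta(r,N,\beta))=0\quad\text{for all bounded Lipschitz $r$ and all $\beta>0$.}
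\end{equation}
For fixed $n$ and $y$, $e_n(r,y)$ is continuous in $r$ for the supremum norm. By Fatou's lemma, any strict inequality $\nu(S\cap\Delta(r,N,\beta))>t$ therefore persists in a neighborhood of $r$. In an infinite construction we can thus \emph{preserve} such an inequality at all later stages and in the uniform limit, by making the later changes small enough.

We construct bounded 2-Lipschitz functions $r_j$ that are locally $(1-2^{-j})$-Lipschitz on open sets $O_j\supset F$. Start with $r_0=0$ and $O_0=H$. Given $r_{j-1}$, apply Lemma \ref{lem:game} below to the bumps of slope at most $2^{-j}$. It gives an arbitrarily small 1-Lipschitz function $G$, of slope at most $2^{-j}$ and with closed support in $O_{j-1}$, such that $r=r_{j-1}+G$ satisfies
\begin{equation}\label{eq:stage}
\nu(\Delta(r,j,c/(32\kappa)))>c\nu(F)/16.
\end{equation}
The function $r_{j-1}+G$ is locally 2-Lipschitz on $O_{j-1}$ and off the support of $G$. Hence it is 2-Lipschitz on $H$. Its slope is at most $1-2^{-j}$. Lemma \ref{lem:flat} below now gives $r_j$ and $O_j$, with $r_j$ arbitrarily close to $r_{j-1}+G$.

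Preserve (\ref{eq:stage}) at every stage. The uniform limit of the $r_j$ is bounded and 2-Lipschitz, and satisfies (\ref{eq:stage}) for all $j$. This contradicts (\ref{eq:hyp}).

A split correction is a randomized function of the pilot sample, so the same argument covers it. The statement about coverage follows from Lemma \ref{lem:el}(b).

\begin{lemma}\label{lem:game}
Let $F\subset F_0$ be regular sets in any space satisfying (c1), and assume (c4) and (c6). Let $\vartheta_n(r,y)$ be either $b_n(r,y)$ or $r(y)$, and suppose that $\hat\vartheta_n$ satisfies (\ref{eq:hyp}). Let $\mathcal G$ be a family of $(c,\Gamma)$-bumps with arbitrarily small members at almost every point of $F$. Let $r_0$ be bounded and Lipschitz, $O\supset F$ open, $N\ge1$ and $\delta>0$. Then there is a finite sum $G\le\delta$ of members of $\mathcal G$, with disjoint sets $Q\subset O$, such that
\[\nu(\Delta(r_0+G,N,c/(32\kappa)))>c\nu(F)/16.\]
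\end{lemma}
\textit{Proof of Lemma \ref{lem:game}.}
Put $c_1=c/(32\kappa)$. A sum of bumps with disjoint sets $Q$ equals their supremum, so it is 1-Lipschitz.

Step 1. We show that the estimator either errs when a bump is absent or misses it when it is present. Take a small bump, a point $y\in E$ and $n=n(y,4\rho)$. By (\ref{eq:grid}) and doubling, $n\int g^2d\nu\le n\rho^2\phi_y(2\Gamma\rho)$ is bounded in terms of $\Gamma$ and $\kappa$. So for any $r$ and $\rho\le\sigma$,
\[E_r(dP_{r+g}/dP_r)^2=\Big(\int e^{g^2/\sigma^2}d\nu\Big)^n\le C_\Gamma.\]
The two targets differ by at least $c\rho\ge4c_1h$. Let $\mathcal A=\{|\hat\vartheta_n-\vartheta_n(r,y)|\ge2c_1h\}$ and $\beta=2c_1/(9C_\Gamma)$. If $e_n(r,y)\le\beta$, the inequalities of Markov and Cauchy--Schwarz give $P_{r+g}(\mathcal A)\le1/3$, and so $e_n(r+g,y)\ge4c_1/3$. Thus
\begin{equation}\label{eq:either}
e_n(r,y)>\beta\qquad\text{or}\qquad e_n(r+g,y)>c_1.
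\end{equation}

Step 2. We add bumps in rounds. Let $r$ be the current function, $S$ the union of the sets $Q$ used so far, and $k$ a counter. Put $w_k=(1-2^{-k-1})\nu(F)/4$. We maintain
\begin{equation}\label{eq:invariant}
\nu(S\cap\Delta(r,N,c_1))>\tfrac c4\{\nu(S)-w_k\}.
\end{equation}
This holds initially, with $r=r_0$, $S=\emptyset$ and $k=0$. We stop when $\nu(S)\ge\nu(F)/2$, and (\ref{eq:invariant}) then proves the lemma.

Suppose $\nu(S)<\nu(F)/2$. By Vitali's theorem there are finitely many bumps $(g_i,Q_i,E_i)$ whose balls $B(x_i,\Gamma\rho_i)$ are disjoint, lie in $O\setminus S$, and have total measure at least $\nu(F)/4$. By doubling, $t=\sum\nu(E_i)\ge t_0$, where $t_0>0$ is the same in all rounds. Take the sizes below $\delta$, and so small that $n(y,4\rho_i)\ge N+k$ on $E_i$. Take them also so small that adding any subfamily preserves (\ref{eq:invariant}) for the present $S$, as well as all inequalities recorded in earlier rounds.

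Let the $\omega_i$ be independent Bernoulli variables with mean $p=(w_{k+1}-w_k)/8$, and put $r^\omega=r+\sum\omega_ig_i$. Define
\begin{gather*}
U_1=\sum_i\omega_i\nu(E_i\cap\Delta(r^\omega,N,c_1)),\qquad W=\sum_i\omega_i\nu(Q_i),\\
U_0=\sum_i(1-\omega_i)\nu(E_i\cap\Delta(r^\omega,N+k,\beta)).
\end{gather*}
Apply (\ref{eq:either}) to $g_i$, conditionally on the other $\omega_j$, and sum over $i$. This gives
\[\mathbb E U_1/p+\mathbb E U_0/(1-p)\ge t.\]
Also $\mathbb EW\le\min(p,pt/c)$. There are two cases.

If $\mathbb EU_1\ge pt/2$, then $\mathbb E(U_1-cW/4)\ge pt/4$. Choose $\omega$ with $U_1\ge cW/4+pt_0/4$, and add those bumps. Then (\ref{eq:invariant}) holds with the same $k$, and $\nu(S)$ increases by $W\ge U_1\ge pt_0/4$.

Otherwise $\mathbb EU_0\ge t/4$. Since $U_0\le t$ and $P(W>8p)\le1/8$, some $\omega$ has $W\le w_{k+1}-w_k$ and $U_0\ge t_0/8$. Add those bumps, record the inequality
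\begin{equation}\label{eq:record}
\nu(\Delta(r,N+k,\beta))>t_0/9
\end{equation}
for the new $r$, and increase $k$ by one. Again (\ref{eq:invariant}) holds.

Step 3. For each value of $k$, the first case occurs only finitely often. If the process never stopped, $k$ would tend to infinity. The uniform limit of the functions $r$ would be bounded and Lipschitz, and would satisfy (\ref{eq:record}) for every $k$. This contradicts (\ref{eq:hyp}), so the process stops.

\bigskip
The last lemma is a version of the width function construction in \cite{am16}.

\begin{lemma}\label{lem:flat}
Let $F$ be a compact subset of a Hilbert space. Let $f$ be bounded and 2-Lipschitz, with slope at most $a\in(0,1]$. Then $f$ is a uniform limit of 2-Lipschitz functions, each locally $a$-Lipschitz on an open set containing $F$.
\end{lemma}
\textit{Proof of Lemma \ref{lem:flat}.}
Let $w_k$ equal $a$ on the open $1/k$-neighborhood $F_k$ of $F$, and $2$ elsewhere. Put
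\[f_k(y)=\inf_\gamma\Big\{f(\gamma(0))+\int_\gamma w_k\,ds\Big\},\]
the infimum being over Lipschitz curves on $[0,1]$ that end at $y$. Then $f_k\le f$, and $f_k$ is 2-Lipschitz and locally $a$-Lipschitz on $F_k$. If $f_k$ does not converge uniformly to $f$, there are $\varepsilon>0$ and, along a subsequence, curves with
\[f(\gamma_k(1))-f(\gamma_k(0))\ge\int_{\gamma_k}w_k\,ds+\varepsilon.\]
Their lengths are at most $2\sup|f|/a$, and each meets $F_k$. Since $f$ is 2-Lipschitz, we may delete the parts before the first and after the last visit to $\overline{F_k}$.

Now project the curves onto the closed convex hull of $F$, which is compact. The projection is 1-Lipschitz, maps $F_k$ into itself, and moves the endpoints by at most $1/k$. So the inequality persists with $\varepsilon-4/k$. Parametrize the curves at constant speeds $l_k$. Along a subsequence, $l_k\to l$ and the curves converge uniformly to an $l$-Lipschitz curve $\gamma$. By Fatou's lemma and the slope bound,
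\begin{align*}
\liminf_k\int_{\gamma_k}w_k\,ds&\ge l\int_0^1\big[a1\{\gamma(t)\in F\}+2\cdot1\{\gamma(t)\notin F\}\big]\,dt\\
&\ge f(\gamma(1))-f(\gamma(0)).
\end{align*}
This is a contradiction.

\bigskip
\noindent\textit{Proof of Theorem \ref{th:4}.}
Take $\vartheta_n(r,y)=r(y)$, $\hat\vartheta_n=T_n$ and a regular set $F=F_0$. If the theorem is false, (\ref{eq:hyp}) holds. At a density point $x$ of $F$, for $\eta\in(0,1)$ and small $\rho$, put
\[g=\min\{\rho,(2\rho-\eta d(\cdot,x))_+\},\qquad Q=B(x,2\rho/\eta),\qquad E=F\cap B(x,\rho/\eta).\]
This is a $(c,2/\eta)$-bump with $c=1/(2\kappa)$, and $g$ is $\eta$-Lipschitz. Starting from zero, apply Lemma \ref{lem:game} successively with $\eta=2^{-j}$ and $N=j$, preserving each conclusion. The sum of the resulting functions $G$ is bounded and 1-Lipschitz, and satisfies (\ref{eq:stage}) for every $j$. This contradicts (\ref{eq:hyp}).

\end{document}
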